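# Ferromagnets in Mixed Fields Encode Every Formula: Exponential Lower Bounds for Learning Deep Boltzmann Machines from Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-degree ferromagnetic Restricted Boltzmann Machines (RBMs) can be learned from small marginals at every temperature, even when their external fields have both signs. We show that this fails with one more hidden layer.

Fix a degree bound and a coupling bound above the tree uniqueness threshold, and allow small fields of both signs. We construct two polynomial-size ferromagnets with two hidden layers whose distributions on $n$ observed nodes are nearly disjoint. Any test that separates them can be used to evaluate every Boolean formula of depth about $c\log_2 n$, where $c>0$ is an absolute constant.

The construction gives three unconditional lower bounds:

- Marginals on up to $\Theta(n^c)$ nodes agree up to exponentially small error.
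- An RBM or Markov random field of arbitrary signs needs size or weights $\exp(\Omega(n^c))$ to approximate one of the two distributions in KL divergence.
- If observed spins are flipped independently at any fixed rate in $(0,1/2)$, learning the clean distribution takes $\exp(\Omega(n^c))$ samples.

Below the uniqueness threshold, polynomially many noisy samples suffice.

## 1 Introduction

### 1.1 Background

Hidden variables make Ising models hard to learn because they can carry out computations. With couplings of both signs, a network of hidden spins can check a Boolean circuit [BMV08]. Even one layer can enforce a sparse noisy parity and erase its traces from all smaller marginals [BKM19].

Bresler, Koehler and Moitra [BKM19] showed that ferromagnetism prevents this in RBMs. For bounded degree, nonnegative fields and nondegenerate couplings, they learn the observed distribution as a Markov random field (MRF). Goel [Goe19] removed the sign condition on the fields. Both algorithms work at every temperature. They need only marginals of constant size, so they also tolerate independent noise of known rate.

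The authors of [BKM19] compare ferromagnetism to monotonicity of Boolean functions, and ask about deeper networks. We study the structural question behind theirs: *does ferromagnetism still prevent hidden nodes from computing and concealing parities when the hidden nodes interact?*

There is a reason to expect that it does. Condition a hidden spin of a ferromagnet to be $+1$ or $-1$. The two resulting distributions have a monotone coupling, so their total variation distance is at most the sum of the differences of their means. Whatever the data reveal about that spin therefore leaves a trace in the first moments, and first moments survive noise.

### 1.2 Our Results

We show that the answer is no once fields of both signs are allowed. The models in the next three theorems have:

- two hidden layers, $n$ observed nodes and $\mathrm{poly}(n)$ hidden nodes;
- maximum degree $d\ge3$ and couplings in $[0,\beta]$, where $(d-1)\tanh\beta>1$;
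- fields in $[-H,H]$, for any fixed $H>0$.

The statements hold for infinitely many $n$.

**Theorem 1.1 (Informal).** There are two such models whose observed distributions $\nu_0,\nu_1$ are nearly disjoint and have the following property. For every formula $F$ of depth $c\log_2n-O(1)$, there is a random map that turns each input $z$ into a sample from $\nu_{F(z)}$, up to error $2^{-n}$. Each output coordinate of the map depends on at most one bit of $z$.

See Theorem 2.3 for the precise statement. Lower bounds for formulas now transfer to ferromagnets.

**Theorem 1.2 (Informal).** The marginals of $\nu_0$ and $\nu_1$ on up to $\Theta(n^c)$ nodes agree up to error $2^{1-n}$. For one of the two, every RBM or MRF within KL divergence $1/2$ has size or weights $\exp(\Omega(n^c))$. Unless $\mathsf{NC}^1=\mathsf{TC}^0$, polynomial-size energy networks of constant depth cannot approximate both within total variation distance $1/5$.

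See Corollaries 5.1–5.3. Thus both the statistics used by the RBM algorithms and the descriptions they output are inadequate at depth two. With noise, the obstruction applies to every algorithm.

**Theorem 1.3 (Informal).** Flip each observed spin independently with any fixed, known probability $\eta\in(0,1/2)$. Learning the clean distribution of these models in total variation takes $\exp(\Omega(n^c))$ samples. If instead $(d-1)\tanh\beta<1$, a number of samples polynomial in the size of the model suffices.

See Corollary 5.4 and Theorem 6.1.

The construction stores a logical bit in two spins, according to which one is on. A gate weakly encourages this bit to equal the XOR of two bits below it, and many copies of the gate make it recoverable.

The difficulty is that these copies also couple the two spins to each other, which tends to destroy the encoding. We avoid this by making spins rare. Suppose each is on with probability about $p$, and use $D$ gates of strength $\gamma$. The signal-to-noise ratio is of order $D\gamma^2p^2$, while the unwanted coupling is $O(D\gamma^2p^3)$. The first can be large while the second is small.

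### 1.3 Further Discussion

Our construction is a broadcast process on a tree, and several of its features have precedents there.

- Mossel [Mos01] showed that reconstruction can beat the Kesten–Stigum bound, using asymmetric binary channels and also channels whose second eigenvalue is zero. Such reconstruction is not robust to heavy noise [JM04] and can escape low-degree polynomials [KM22].
- Moitra, Mossel and Sandon [MMS20] gave a broadcast process on a larger alphabet for which reconstruction is $\mathsf{NC}^1$-complete. This is the closest precursor of Theorem 1.1.

The binary channels are ferromagnetic, so the root shows in the first moments. The algebraic examples are not ferromagnetic. Our contribution is to obtain exact cancellation and error correction together from attractive interactions.

The map in Theorem 1.1 is a randomized encoding in the sense of [Kil88, IK00]. Martens et al. [MCPZ13] used the inner product function for lower bounds against RBMs, and we use it too. Our degree reduction builds on Sly's phase gadgets [Sly10]. For hidden nodes and couplings of arbitrary sign, [MMS21] give high-temperature algorithms and low-temperature cryptographic hardness. Local indistinguishability as an obstacle to learning is also studied in [KZN+26].

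Our results have two limits. First, the construction uses fields of both signs. It applies to deep versions of the models of [Goe19], and leaves open the nonnegative fields of [BKM19]. Second, we prove no running-time lower bound for unrestricted algorithms given noiseless samples. Indeed, Lemma 3.3 gives an efficient test between our two models. We have not optimized $c$.

## 2 Preliminaries

**Definition 2.1.** An *Ising model* on a graph $(V,E)$ gives $\sigma\in\{\pm1\}^V$ probability proportional to
$$\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big).$$
It is *ferromagnetic* if $J\ge0$. The class $\mathcal F(d,\beta,H)$ consists of the models with maximum degree at most $d$, couplings in $[0,\beta]$ and fields in $[-H,H]$, together with a set of observed nodes. A model has *two hidden layers* if its hidden nodes split into $V_1,V_2$ and every edge joins $V_1$ to $V_2$ or to an observed node.

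We identify $\{0,1\}$ with $\{\pm1\}$ by $y\mapsto2y-1$, which preserves the signs of couplings. We write $T_\eta\nu$ for the law of a sample from $\nu$ after each coordinate is flipped independently with probability $\eta$.

**Definition 2.2.** A *formula of depth $0$* is a constant or a literal. A formula of depth at most $j+1$ is $g(F',F'')$, where $g$ is any Boolean function of two bits and $F',F''$ have depth at most $j$. A *projection* is a map each of whose output coordinates is a constant or a literal.

**Theorem 2.3.** There is an absolute constant $c>0$ with the following property. Fix $d\ge3$, $\beta$ with $(d-1)\tanh\beta>1$, $H>0$ and $\eta\in(0,1/2)$. For every large $\ell$, put $k=2^\ell$. There are an integer $n$ with $k=\Theta(n^c)$ and distributions $\mu_0,\mu_1$ on $\{\pm1\}^n$ such that:

1. Each $\mu_b$ is within total variation distance $2^{-n}$ of the observed distribution $\nu_b$ of a model in $\mathcal F(d,\beta,H)$. This model has two hidden layers and $\mathrm{poly}(n)$ nodes, and its nonzero couplings are $\Omega(1)$.
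2. $d_{TV}(\mu_0,\mu_1)\ge1-e^{-\Omega(k)}$.
3. For every formula $F$ of depth at most $\ell$, there is a random projection $\Pi$ such that $\Pi(z)\sim\mu_{F(z)}$ for every $z$.
4. $d_{TV}(T_\eta\mu_0,T_\eta\mu_1)\le e^{-\Omega(k)}$.

The implied constants depend only on $d,\beta,H,\eta$.

## 3 A Ferromagnetic Parity Gate

In this section the implied constants are absolute and independent of $p$.

### 3.1 The construction

A *site* consists of two bits. Its state is the set $Y\subseteq\mathbb Z_2$ of bits that are on. For states $Y,A,B$ and $b\in\mathbb Z_2$, put
$$N_b(A,B)=\#\{(u,v)\in A\times B:u+v=b\},\qquad N_Y=\sum_{b\in Y}N_b .$$
As a function of the six bits, $N_Y$ is a sum of four cubic monomials with coefficient one. If $|A|\ne1$ or $|B|\ne1$, then $N_0=N_1$.

Fix a sufficiently small constant $p>0$, and set
$$\gamma=p^3,\qquad D=\lceil p^{-17/2}\rceil .$$
Let $\pi_j$ give the states $\emptyset,\{0\},\{1\},\mathbb Z_2$ probabilities proportional to $1,p,p,r_jp^2$. Here $r_0=1$, and
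$$Z_j(Y)=\mathbb E_{A,B\sim\pi_j}\,e^{\gamma N_Y(A,B)},\qquad r_{j+1}=\left(\frac{Z_j(\mathbb Z_2)}{Z_j(\{0\})^2}\right)^{D},$$
with $A,B$ independent. Note that $Z_j(\emptyset)=1$ and $Z_j(\{0\})=Z_j(\{1\})$.

A site at level $j+1$ has $D$ pairs of children at level $j$. Given its state $Y$, the pairs are independent with law
$$G_j(A,B\mid Y)=\frac{\pi_j(A)\pi_j(B)\,e^{\gamma N_Y(A,B)}}{Z_j(Y)}.\tag{1}$$
Each bit at level $0$ is read $K$ times, and each reading is flipped independently with probability $(1-\rho)/2$. We choose $K$ and $\rho$ in Section 4. Let $P_j^Y$ be the law of all readings below a level-$j$ site in state $Y$. Put
$$\Delta_j(\rho)=d_{TV}\big(P_j^{\{0\}},P_j^{\{1\}}\big).$$

**Lemma 3.1.** Let $\lambda_0=p$ and $\lambda_{j+1}=p/Z_j(\{0\})^D$. Given the root, the law of the other sites is proportional to
$$\prod_v\lambda_{\mathrm{level}(v)}^{|Y_v|}\ \prod_{(v;u,w)}e^{\gamma N_{Y_v}(Y_u,Y_w)},$$
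where $(v;u,w)$ ranges over sites and their pairs of children.

*Proof.* By definition, $\pi_{j+1}(Y)\propto\lambda_{j+1}^{|Y|}Z_j(Y)^D$ and $\pi_0(Y)\propto p^{|Y|}$. Multiply the kernels (1) over the tree. The normalizers cancel at every site except the root. ∎

All interactions are therefore attractive. We next check that the coupling induced within a site stays small.

**Lemma 3.2.** For every $j$, we have $r_j\in[1/2,2]$. Under $\pi_j\otimes\pi_j$,
$$\mathbb E N_b=O(p^2),\qquad \operatorname{Cov}(N_b,N_{b'})=2p^2\,\mathbf 1[b=b']+O(p^3).\tag{2}$$

*Proof.* Suppose $r_j\le2$. Both counts vanish unless $A$ and $B$ are nonempty. For each $b$, they are singletons with sum $b$ with probability $2p^2+O(p^3)$. In that case $N_b=1$ and $N_{b+1}=0$. The remaining nonempty cases have probability $O(p^3)$. Since $0\le N_b\le2$, this proves (2).

Let $\psi(s,t)=\log\mathbb E e^{sN_0+tN_1}$. Its third derivatives are bounded, so
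$$\begin{aligned}\log r_{j+1}&=D\big[\psi(\gamma,\gamma)-\psi(\gamma,0)-\psi(0,\gamma)\big]\\&=D\gamma^2\big(\operatorname{Cov}(N_0,N_1)+O(\gamma)\big)=O(p^{1/2}).\end{aligned}$$
For small $p$, this completes the induction. ∎

### 3.2 The root can be recovered

**Lemma 3.3.** Suppose the majority of $K$ readings of a bit is wrong with probability at most $p^3/2$. Then, at every level, some decoder recovers a site's state from the readings below it with error at most $p^3$, whatever that state is. In particular, $\Delta_j(\rho)\ge1-2p^3$ for all $j$.

*Proof.* At level $0$, take majorities. For a site at level $j+1$, apply the level-$j$ decoder to each pair of children, obtaining $\hat A,\hat B$. Put $\hat N_b=N_b(\hat A,\hat B)$.

Consider the reference law in which $A,B\sim\pi_j$ are independent and the readings are generated from them. Under this law, $\hat N_b\ne N_b$ with probability at most $2p^3$. By (2), its mean $m_b$ is $O(p^2)$, and
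$$\operatorname{Cov}(\hat N_b,N_Y)=2p^2\,\mathbf 1[b\in Y]+O(p^3).$$
Given the parent state $Y$, the true law is the reference law tilted by $e^{\gamma N_Y}$. Hence
$$\begin{aligned}\mathbb E[\hat N_b\mid Y]&=m_b+\gamma\operatorname{Cov}(\hat N_b,N_Y)+O(\gamma^2)\\&=m_b+2p^5\,\mathbf 1[b\in Y]+O(p^6).\end{aligned}$$
Also $\operatorname{Var}(\hat N_b\mid Y)\le2\,\mathbb E[\hat N_b\mid Y]=O(p^2)$.

Declare $b\in Y$ when the average of $\hat N_b$ over the $D$ pairs exceeds $m_b+p^5$. A mistake requires a deviation of at least $p^5/2$. The pairs are independent given $Y$, so Bernstein's inequality bounds its probability by
$$2\exp(-\Omega(Dp^{10}/p^2))=2\exp(-\Omega(p^{-1/2}))\le p^3/2 .$$
A union bound over the two values of $b$ finishes the induction. ∎

### 3.3 The tree encodes every formula

Every gate in the tree is an XOR gate. Because it is weak, it can imitate any other gate.

**Lemma 3.4.** For every formula $F$ of depth at most $j$, there is a random projection $\Pi$ with $\Pi(z)\sim P_j^{\{F(z)\}}$ for all $z$.

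*Proof.* For $j=0$, the two bits are $1-F(z)$ and $F(z)$. Once the random flips are fixed, each reading is a constant or a literal.

Now let $F=g(F',F'')$ have depth at most $j+1$. We treat the $D$ pairs independently. Unless $A$ and $B$ are both singletons, $G_j(A,B\mid\{b\})$ does not depend on $b$. We can therefore decide whether both are singletons without looking at $z$. If they are not, we sample $A,B$ and all their readings as constants.

Otherwise we must produce $A=\{u\}$ and $B=\{v\}$ with the conditional law given by (1). In that law, $u$ is uniform and independent of $u+v$, and
$$\mathbb E(-1)^{u+v}=\theta\,(-1)^{F(z)},\qquad\theta=\tanh(\gamma/2)\le1/2 .$$

The four Fourier coefficients of $(-1)^g$ have squares summing to one, so their absolute values sum to at most two. It follows that there is a random affine function $L(s,t)=\alpha_0+\alpha_1s+\alpha_2t$ over $\mathbb Z_2$ with
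$$\mathbb E(-1)^{L(s,t)}=\theta\,(-1)^{g(s,t)}\quad\text{for all }s,t.$$
Namely, choose each character with probability $\theta$ times the absolute value of its coefficient, and give it the sign of that coefficient. With the remaining probability, choose a uniformly random constant.

Take an independent uniform bit $\xi$, and set
$$u=\alpha_1F'(z)+\xi,\qquad v=\alpha_2F''(z)+\alpha_0+\xi .$$
This pair has the required law. For fixed $L$ and $\xi$, both $u$ and $v$ are formulas of depth at most $j$. Apply the induction hypothesis to each, with independent randomness. ∎

### 3.4 A weak signal disappears

**Lemma 3.5.** For all $\rho$ and $j$, we have $D\Delta_{j+1}(\rho)\le(D\Delta_j(\rho))^2$.

*Proof.* Compare the laws of the readings below one pair of children when the parent is $\{0\}$ and when it is $\{1\}$. Only pairs of singletons contribute to the difference. By (1), the difference is
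$$\frac{\pi_j(\{0\})^2(e^\gamma-1)}{Z_j(\{0\})}\,\big(P_j^{\{0\}}-P_j^{\{1\}}\big)^{\otimes2}.$$
The prefactor is at most $1/2$, and the tensor has $\ell_1$ norm $4\Delta_j^2$. The total variation distance for one pair is thus at most $\Delta_j^2$. Sum over the $D$ independent pairs. ∎

## 4 Two Hidden Layers and Bounded Degree

Fix $d\ge3$ and $\beta$ with $(d-1)\tanh\beta>1$. By decreasing $\beta$ slightly, we may assume it is rational. Write $Q_m(\tau)=\prod_i(1+m\tau_i)/2$.

**Theorem 4.1 ([CGG+16], Definitions 6–7 and Lemma 9).** There is $m\in(0,1)$ with the following property. For every fixed $\varepsilon>0$ and every $t$, there is a bipartite graph of size $\mathrm{poly}(t)$ and maximum degree at most $d$. It has $t$ terminals, all on one side and of degree at most $d-1$. In the zero-field Ising model with couplings $\beta$, their law is
$$e(\tau)\,\frac{Q_m(\tau)+Q_{-m}(\tau)}2,\qquad|e(\tau)-1|\le\varepsilon .$$

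The cited statement concerns antiferromagnets in the nonuniqueness region. Apply it at zero field, negate the spins on one side, and keep the terminals on the other. Global spin-flip symmetry forces the two phase means to be opposite, and gives $e(-\tau)=e(\tau)$.

We need exponentially small error, which we obtain by putting gadgets in series.

**Lemma 4.2.** There is $m_0>0$ with the following property. For every $r$, there is a bipartite zero-field model with couplings $\beta$, maximum degree at most $d$ and size $\mathrm{poly}(r)$. It has $r$ *ports*, all on one side and of degree at most $d-1$. For some $m'\in[m_0,1)$, their law is
$$e^{O(2^{-r})}\,\frac{Q_{m'}+Q_{-m'}}2 .$$

*Proof.* Take $\varepsilon=m/3$ and $t=Cr^2$ for a large integer constant $C$. Start with a central gadget having $rt$ terminals, and attach $r$ identical arms. Each arm is a chain of $2r$ gadgets. Each of these has $t$ inner and $t$ outer terminals, except that the last has one outer terminal, the port. Join adjacent gadgets by matching $t$ terminals of each, with coupling $\beta$.

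The gadgets are arranged in a tree, and all ports have the same depth. The graph is therefore bipartite with all ports on one side.

Expand the mixture in Theorem 4.1 for every gadget. The weight of port values $x$ becomes $\sum_sZ_s(x)$, where $s$ assigns a sign to each gadget. Write $Z_+$ and $Z_-$ for the two constant assignments.

*Nonconstant assignments.* Put $\vartheta=\tanh\beta$, and give each matching edge weight $1+\vartheta\tau\tau'$. Without the factors $e(\cdot)$, a matching between gadgets of signs $s,s'$ would contribute exactly $(1+\vartheta m^2ss')^t$. Those factors and the ports change any term by $e^{O(r^2)}$. There are $e^{O(r^2)}$ assignments, so
$$\sum_{s\text{ nonconstant}}\frac{Z_s(x)}{Z_+(x)}\le e^{O(r^2)}\left(\frac{1-\vartheta m^2}{1+\vartheta m^2}\right)^t\le2^{-r}$$
when $C$ is large enough.

*The all-plus assignment.* Let $W_j(\tau,x)$ be the total weight of the last $j$ gadgets of an arm, with innermost terminals $\tau$ and port value $x$. Put $R_j(\tau)=W_j(\tau,+)/W_j(\tau,-)$. Then $R_1$ takes values in
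$$I=\frac{1+m}{1-m}\left[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}\right]\subset(1,\infty).$$
Adding one gadget gives
$$W_{j+1}(\tau,x)=Q_m(\tau)\sum_{\tau',\tau''}e(\tau,\tau')\,Q_m(\tau')\prod_i(1+\vartheta\tau'_i\tau''_i)\,W_j(\tau'',x).$$
Thus $R_{j+1}(\tau)$ is an average of values of $R_j$, and the averaging distribution depends on $\tau$ only through $e(\tau,\tau')$. Each such distribution dominates $(1-\varepsilon)/(1+\varepsilon)\ge1/2$ times a common probability distribution. So $R_j$ stays in $I$, and its oscillation at least halves at each step.

Consequently
$$R_{2r}=(1+O(4^{-r}))\,\frac{1+m'}{1-m'}$$
for some $m'$ bounded below by a positive constant. Summing over the remaining terminals shows that $Z_+(x)$ is proportional to $Q_{m'}(x)e^{O(r4^{-r})}$. Finally, $Z_-(x)=Z_+(-x)$. ∎

**Lemma 4.3.** Let $\rho_0=m_0\tanh\beta$, and fix $\rho\in(0,\rho_0]$ and $H>0$. Consider a ferromagnet with at most $M$ spins, couplings in $\{0\}\cup[1,M]$ and fields in $[-M,M]$. Take at most $M$ readings of its spins, each flipped independently with probability $(1-\rho)/2$.

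The law of the readings is within total variation distance $2^{-M}$ of the observed distribution of a model in $\mathcal F(d,\beta,H)$. This model has two hidden layers, $\mathrm{poly}(M)$ nodes, and nonzero couplings $\Omega(1)$.

*Proof.* Replace every spin by a copy of the model in Lemma 4.2, with $r=C'M^2$ ports for a large constant $C'$. Up to an overall factor $e^{O(M2^{-r})}$, each copy has a uniform sign $s$, given which its ports are independent with mean $m's$. We use each port at most once, in one of three ways.

- *Couplings.* Join ports of two copies through a new hidden node, using two edges of coupling $J\le\beta$. Summing out these three nodes leaves the factor $1+(m'\tanh J)^2ss'$. Split each required coupling into $O(M)$ equal parts of constant size, and realize each part this way.
- *Fields.* A field $h\in[-H,H]$ on a port leaves the factor $1+(m'\tanh h)s$. Thus $O(M)$ ports realize each required field.
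- *Readings.* Attach an observed node $x$ to a port with coupling $\operatorname{artanh}(\rho/m')\le\beta$. This leaves the factor $1+\rho sx$.

The signs and observed nodes have the required joint law, up to the stated factor. Let $V_1$ be the union of the port sides, and let $V_2$ contain all other hidden nodes. ∎

**Proof of Theorem 2.3.** Choose an odd constant $K$ so that Lemma 3.3 applies at $\rho_0$. Call $\rho$ *good* if $\Delta_j(\rho)\ge1/(2D)$ for every $j$. Then $\rho_0$ is good. Small values of $\rho$ are not good, since $\Delta_0(\rho)\le2K\rho$.

Put $\kappa=1-2\eta$. The sequence $\rho_0,\kappa\rho_0,\kappa^2\rho_0,\dots$ contains a good value $\rho$ for which $\kappa\rho$ is not good. Fix this $\rho$, which does not depend on $\ell$. Define
$$\mu_b=\big(P_\ell^{\{b\}}\big)^{\otimes k}.$$
There are $n=2K(4D)^\ell$ readings, so $k=\Theta(n^c)$ with $c=1/\log_2(4D)$.

*Part 2.* Since $\rho$ is good, some event separates the two laws of one tree by $1/(2D)$. Count its occurrences in the $k$ trees and apply Hoeffding's inequality.

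*Part 3.* Apply Lemma 3.4 independently to each tree.

*Part 4.* The operator $T_\eta$ replaces $\rho$ by $\kappa\rho$. There is a constant $j_0$ with $D\Delta_{j_0}(\kappa\rho)<1/2$. By Lemma 3.5,
$$d_{TV}(T_\eta\mu_0,T_\eta\mu_1)\le k\,\Delta_\ell(\kappa\rho)\le k\,2^{-2^{\ell-j_0}}=e^{-\Omega(k)} .$$

*Part 1.* By Lemma 3.1, the trees have $O(n)$ bits, bounded fields, and $O(n)$ interactions $\gamma y_1y_2y_3$. Each bit is in $O(1)$ interactions, and root bits are constants. Replace each interaction by a new hidden bit $w$ with log-weight
$$w\big[4n(y_1+y_2+y_3-3)+\log(e^\gamma-1)\big].$$
Summing over $w$ gives $e^{\gamma y_1y_2y_3}(1+O(e^{-4n}))$. In $\pm1$ variables, the resulting Ising model has nonzero couplings equal to $n$ and fields $O(n)$. Apply Lemma 4.3 with $M$ a large constant multiple of $n$. ∎

## 5 Lower Bounds for Learning

Let $n,k,\mu_b,\nu_b$ be as in Theorem 2.3.

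**Corollary 5.1.** On any set of fewer than $k$ coordinates, the marginals of $\nu_0$ and $\nu_1$ are within total variation distance $2^{1-n}$. An algorithm that reads fewer than $k$ coordinates of each sample, even adaptively, needs $\Omega(2^n)$ samples to distinguish them with constant advantage.

*Proof.* Let $F$ be parity on $k$ bits, which has depth $\ell$. If $q$ is a real polynomial of degree less than $k$, then so is $z\mapsto\mathbb E\,q(\Pi(z))$. This function depends only on the parity of $z$, so it is constant. Hence $\mu_0$ and $\mu_1$ have identical marginals on fewer than $k$ coordinates.

Every transcript of the algorithm therefore has the same probability under $\mu_0$ and $\mu_1$. Replacing $\mu_b$ by $\nu_b$ costs at most $2^{-n}$ per sample. ∎

The next family includes MRFs of any order with at most $M$ terms, and RBMs with at most $M$ hidden nodes.

**Corollary 5.2.** Let $M=\lfloor2^{k/20}\rfloor$. For one value of $b$, we have $\mathrm{KL}(\nu_b\|R)\ge\log2-o(1)$ for every distribution
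$$R(x)\propto\exp\Big(\sum_{i\le M}a_i\prod_{j\in S_i}x_j+\sum_{i\le M}\log\cosh(w_i\cdot x+h_i)\Big)$$
whose parameters have absolute value at most $M$.

*Proof.* Let $F$ be the inner product modulo two of two strings of $k/2$ bits. It has depth $\ell$. We first recall that a halfspace indicator has correlation $O(2^{-k/8})$ with $(-1)^F$ under the uniform distribution (compare [HMP+93]).

View the halfspace as a matrix indexed by the two strings. Its rows are nested sets. Sort them and divide them into $s$ equal groups. The halfspace is then a disjoint union of $s$ rectangles and a set of density at most $1/s$. By Lindsey's lemma, each rectangle has correlation at most $2^{-k/4}$. Take $s=2^{k/8}$. A character obeys the same bound, since every Fourier coefficient of $(-1)^F$ has absolute value $2^{-k/2}$.

Let $g$ be a halfspace indicator or a signed monomial. Both classes are closed under projections. By Theorem 2.3(3),
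$$\mathbb E\,g(\Pi(z))=\tfrac12(\mathbb E_{\mu_0}g+\mathbb E_{\mu_1}g)+\tfrac12(\mathbb E_{\mu_0}g-\mathbb E_{\mu_1}g)(-1)^{F(z)} .$$
Correlating with $(-1)^F$ and passing from $\mu_b$ to $\nu_b$ gives
$$|\mathbb E_{\nu_0}g-\mathbb E_{\nu_1}g|=O(2^{-k/8}).$$

For $|t|\le U=(n+1)M$,
$$\log\cosh t=\log\cosh U+\int_{-U}^U\tanh(s)\,\mathbf 1[t\ge s]\,ds .$$
It follows that
$$|\mathbb E_{\nu_0}\log R-\mathbb E_{\nu_1}\log R|=O(nM^22^{-k/8})=o(1).$$
Let $\bar\nu=(\nu_0+\nu_1)/2$, and choose $b$ so that $\nu_b$ has the smaller entropy. Then
$$\begin{aligned}\mathrm{KL}(\nu_b\|R)&\ge-\mathrm{Ent}(\nu_b)-\mathbb E_{\bar\nu}\log R-o(1)\\&\ge\mathrm{Ent}(\bar\nu)-\tfrac12\big(\mathrm{Ent}(\nu_0)+\mathrm{Ent}(\nu_1)\big)-o(1).\end{aligned}$$
The entropy difference is the mutual information between a uniform label and its sample. By Theorem 2.3(2) and Fano's inequality, it is $\log2-o(1)$. ∎

**Corollary 5.3.** Suppose that, for every large $\ell$, each $\nu_b$ is within total variation distance $1/5$ of a distribution $R_b\propto e^{E_b}$. Suppose also that $E_b(x)$ is a fixed-point binary number computed by a threshold circuit of constant depth and size $\mathrm{poly}(n)$. Then nonuniform $\mathsf{NC}^1$ equals nonuniform $\mathsf{TC}^0$.

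*Proof.* The event $\mathcal E=\{R_1>R_0\}$ compares $E_1-E_0$ with a constant, so it has such a circuit. Moreover,
$$\mu_1(\mathcal E)-\mu_0(\mathcal E)\ge d_{TV}(R_0,R_1)-2/5-o(1)\ge1/5-o(1).$$
Given a formula $F$ of depth $\ell$, apply this test to $O(k)$ independent projections and threshold the count. On each input, the result differs from $F$ with probability less than $2^{-k}$. Since $F$ has at most $k$ variables, some choice of projections works for all inputs. The circuit has constant depth and size $\mathrm{poly}(2^\ell)$. ∎

**Corollary 5.4.** Suppose an algorithm receives samples from $T_\eta\nu$, for an unknown $\nu\in\{\nu_0,\nu_1\}$. Suppose it outputs a distribution within total variation distance $1/3$ of $\nu$ with probability at least $2/3$. Then it uses $\exp(\Omega(n^c))$ samples.

*Proof.* Since $d_{TV}(\nu_0,\nu_1)>2/3$, the output distinguishes the two cases with advantage at least $1/3$. By Theorem 2.3(1) and (4), the advantage from $s$ samples is at most $s\,(e^{-\Omega(k)}+2^{1-n})$. ∎

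## 6 Stability Below the Threshold

We finish by showing that the temperature threshold in Corollary 5.4 is sharp.

**Theorem 6.1.** Fix $d\ge3$, $\beta$ with $(d-1)\tanh\beta<1$, $H>0$ and $\eta\in(0,1/2)$. There are constants $C,a>0$ such that any two observed distributions $\nu,\nu'$ on $n$ nodes from $\mathcal F(d,\beta,H)$ satisfy
$$d_{TV}(\nu,\nu')\le Cn\,d_{TV}(T_\eta\nu,T_\eta\nu')^{a}.$$
Consequently, models with at most $N$ nodes can be learned to total variation distance $\varepsilon$ from $\mathrm{poly}(N/\varepsilon)$ noisy samples.

*Proof.* Fix $i$ and let $f(x)=\mathbb E_\nu[X_i\mid X_{<i}=x]$. We first approximate $f$ by a polynomial, using the standard passage from real to complex contraction (see [LSS19]).

By Weitz's self-avoiding walk identity [Wei06], $f(x)$ is the root magnetization of a finite tree of maximum degree at most $d$. Its couplings and fields are copied from the model, and some leaves are pinned to constants or to coordinates of $x$. This magnetization is $\tanh u_{\mathrm{root}}$ at $\zeta=1$, where
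$$u_v=h_v+\sum_{w\text{ child of }v}\operatorname{artanh}\big(\zeta\tanh J_{vw}\,\tanh u_w\big).$$
At a pinned leaf, its spin replaces $\tanh u_w$.

For real $u_w$ and $\zeta\in[0,1]$, a summand has $u_w$-derivative at most $\tanh\beta$ in absolute value, and bounded $\zeta$-derivative. Both derivatives are continuous in $(\zeta,\tanh u_w)$ near $[0,1]\times[-1,1]$.

Choose $\omega$ with $\tanh\beta<\omega<1/(d-1)$, and then choose $\delta'\ll\delta$ small. If $|\operatorname{Im}u_w|\le\delta$ and $\zeta$ is within $\delta'$ of $[0,1]$, the summand has imaginary part of size at most
$$\omega\delta+O(\delta')\le\frac{\delta}{d-1}.$$
By induction, $|\operatorname{Im}u_v|\le\delta$ away from the root, and $|\operatorname{Im}u_{\mathrm{root}}|\le2\delta$. So $g(\zeta,x)=\tanh u_{\mathrm{root}}$ is analytic and bounded by $2$ on a fixed neighborhood of $[0,1]$.

By [Bar16, Lemma 2.2.3], there is a real polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps a disc about $0$ of radius greater than one into this neighborhood. Each $x_j$ enters the recursion only through $\zeta x_j$. The $s$-th Taylor coefficient of $g(\phi(\zeta),x)$ therefore has degree at most $s$ in $x$. By Cauchy's estimate, for every $\epsilon\in(0,1/2)$ there is a polynomial $q$ of degree $O(\log(1/\epsilon))$ with $\|f-q\|_\infty\le\epsilon$. Define $f',q'$ in the same way for $\nu'$.

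Put $\tau=d_{TV}(T_\eta\nu,T_\eta\nu')$ and $\kappa=1-2\eta$. Let $P$ be multilinear of degree $s$. Then $\mathbb E_\nu P(X)=\mathbb E_{T_\eta\nu}P(X/\kappa)$. The Chebyshev growth bound, applied to $t\mapsto P(tx)$, gives $|P(x/\kappa)|\le(2/\kappa)^s\|P\|_\infty$. Hence
$$|\mathbb E_\nu P-\mathbb E_{\nu'}P|\le2(2/\kappa)^s\|P\|_\infty\,\tau .\tag{3}$$

By the definition of conditional expectation,
$$\mathbb E_\nu[(X_i-q)(q-q')]=O(\epsilon),\qquad\mathbb E_{\nu'}[(X_i-q')(q-q')]=O(\epsilon).$$
Transfer the second estimate to $\nu$ using (3), and subtract the first. This gives
$$\mathbb E_\nu(q-q')^2\le O(\epsilon)+\tau\,\epsilon^{-O(1)} .$$
We may assume $\tau$ is small. Taking $\epsilon$ to be a small power of $\tau$ yields $\mathbb E_\nu|f-f'|=O(\tau^a)$. Coupling the coordinates one at a time proves the inequality.

For the last claim, round the parameters toward zero. This gives a $\tau$-net of the models with at most $N$ nodes, whose size has logarithm $O(N^2\log(N/\tau))$. Apply minimum-distance selection [DL01] to their noisy distributions. With $\mathrm{poly}(N/\tau)$ samples, it finds with high probability a model whose noisy distribution is within $O(\tau)$ of the true one. Take $\tau$ to be a small constant multiple of $(\varepsilon/n)^{1/a}$. ∎
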